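# From Average Gains to Guarantees: Safely Diversifying Best-of-N Takes 2N+1 Candidates in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive selection draws independent candidates, finishes $k$ of them and delivers the best. Diversity-aware selectors can make the delivered output more varied than reward-only pruning of $N$ candidates does, on the generators where they have been tested. We ask whether such a gain can be guaranteed. Call a memoryless selector *safe* if no generator makes its output diversity, measured by cosine distance in $\mathbb R^d$, fall below that of reward-only pruning. With perfect previews and $d\ge3$, we prove that a safe selector that sometimes gains exists exactly when its pool has at least $N+\min(N+1,\,d+k)$ candidates. This threshold is $2N+1$ whenever $d>N-k$. Our selector for $2N+1$ candidates stays safe under any preview noise whose law it knows, and with $2N+2$ it also preserves expected reward. Unknown noise removes the possibility: for $k\ge2$ and $d\ge2$, if previews may be wrong with any fixed positive probability, then at every pool size each safe selector has the output law of reward-only pruning.

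## 1 Introduction

Progressive pruning scores a preview of each of $N$ candidates, finishes the best $k$ and returns the one with the highest final reward (Guimarães & Perona, 2026). A user therefore experiences *output diversity*, the variation of a single winner across requests. Anonymous (2027) show that diversifying the survivors does little for it while the *champion*, the candidate with the best preview, is always kept. They propose selectors that may drop the champion and measure gains on four image generators.

These gains are averages over prompts, and each prompt defines a different distribution of candidates. A selector sees one pool and does not know which distribution produced it. What looks rare in that pool may be what other requests already deliver too often. Can a selector be designed so that diversifying never backfires, and how many candidates does it need?

We answer both questions. With perfect previews in high dimension, twice the pool is not enough, and one more candidate is. Informally, it takes $N$ candidates to see what another request would deliver. A correction must then be able to shift probability either way between two possible winners, which takes $N+1$ more. The main work is to show that no other mechanism is cheaper.

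- We determine the exact pool size at which safe diversification becomes possible, for perfect previews, all $k\le N$ and all $d\ge3$ (Theorem 1). In particular, at equal budget every selector that drops the champion loses both reward and diversity on some generator.
- We give *tilted selection*, which is safe with $2N+1$ candidates whenever the law of the preview errors is known. With $2N+2$ it has exactly the expected reward of reward-only pruning (Theorem 2).
- We prove that for $k\ge2$ and $d\ge2$ no finite pool suffices under unknown preview errors, however small their probability (Theorem 3).

## 2 Related work

**Diversity-aware selection.** Max-sum diversification and determinantal point processes spread out a kept set (Gollapudi & Sharma, 2009; Kulesza & Taskar, 2012). The closest work is Anonymous (2027), from which we take the pipeline, the diversity measure and Eq. (1). They prove that their density selector reaches rare modes in a block model. Parasurama & Ipeirotis (2025) find a related gap between diverse shortlists and diverse hires in a Gaussian model. Neither gives a guarantee over all candidate distributions, and we know of no earlier bound on the pool such a guarantee needs.

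**Transforming unknown distributions.** Von Neumann (1951) turns a biased coin into a fair one, and our low-dimensional selector adapts his idea. Bernoulli factories generalise it (Keane & O'Brien, 1994). Sampling improvers move a distribution on a finite domain towards a property such as uniformity, given a promise that it is already close (Canonne et al., 2018). We assume no such promise. Trading extra samples for knowledge of a distribution is in the spirit of Bulow & Klemperer (1996).

**Polynomial lower bounds.** The mean of a statistic is a polynomial in the underlying masses (Halmos, 1946). Shah & Li (2026) use its degree to decide when best-of-$N$ reward can be estimated without bias. We combine this viewpoint with the nonnegativity of selection probabilities and with a function-field form of the linear independence of radicals (cf. Besicovitch, 1940).

## 3 Output diversity and safe selection

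**Progressive selection.** A candidate has a preview reward $v$, a unit feature $z\in\mathbb R^d$ and a final reward $R$. A *generator* is a law of $(v,z,R)$ under which rewards are bounded and $(v,z)$ has a density on $\mathbb R\times S^{d-1}$. We let the selector see the final feature exactly, which only strengthens the negative results.

Fix $1\le k\le N\le M$. An $M\to k$ *selector* is a measurable, possibly randomised rule that sees $(v,z)$ for $M$ independent candidates and keeps $k$ of them. It knows neither the generator nor other requests. The survivor with the highest $R$ is delivered, with ties broken uniformly. Shuffling the pool does not change the output law, so we take selectors to be symmetric. The baseline $A_0$ is reward-only pruning, which keeps the $k$ best previews among $N$ candidates.

**Previews.** Previews are *perfect* if $R=v$, in which case $A_0$ is best-of-$N$. They are *calibrated* if the selector knows the conditional law of $R$ given $(v,z)$. They are *$\eta$-accurate* if $\Pr\{R\ne v\mid v,z\}\le\eta$, with nothing else known.

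**Output diversity.** Let $\mu_A$ be the mean delivered feature of a selector $A$, and write $\mu_0=\mu_{A_0}$. The expected cosine distance between the outputs of two independent requests is

$$D(A)=1-\|\mu_A\|^2. \tag{1}$$

We call $A$ *safe* on a class of generators if $D(A)\ge D(A_0)$ for every generator in the class. It *dominates* $A_0$ if, in addition, the inequality is strict for at least one.

## 4 When guarantees fail: the pool threshold

**Theorem 1** (Pool threshold)**.** *Let previews be perfect, let $d\ge3$, and put*
$$M^\star=N+\min(N+1,\ d+k).$$

*(a) If $N\le M<M^\star$, every safe $M\to k$ selector has $D(A)=D(A_0)$ on every generator. If also $d\ge M$, it has the same output law as best-of-$N$.*

*(b) If $M\ge M^\star$, some $M\to k$ selector dominates $A_0$.*

For the $6\to2$ schedule of Anonymous (2027) and any $d\ge5$, the threshold is 13 candidates.

The proof has two ingredients. When $\mu_0=0$, the baseline is maximally diverse and safety forces $\mu_A=0$. We show that this makes $\mu_A-\mu_0$ a polynomial multiple of $\mu_0$. Nonnegativity then prevents the selector from delivering certain low-reward candidates, and below $M^\star$ this leaves no room for a correction. Appendices A.1 to A.4 give the details.

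**Corollary 1** (Safety requires the champion)**.** *Let previews be perfect, $d\ge3$ and $M=N$. Suppose a selector drops the champion with positive probability on a set of pools of positive measure. Then on some generator it has both strictly lower output diversity and strictly lower expected reward than $A_0$.*

With perfect previews, a selector that keeps the champion cannot change the output at all. So at equal budget, the freedom that permits a gain also forces a loss somewhere.

**The loss can be substantial.** Here is an idealised $6\to2$ example for density-aware selection with a block kernel and a small reward weight. Two modes with features $\pm w$ each have mass $1/4$ and the same continuous reward law. Every other candidate forms a mode of its own and has lower reward. These candidates have mean feature $he$, with $e\perp w$ a unit vector.

Reward-only pruning delivers one of them with probability $1/64$. Density does so when the pool holds at least two of them and neither main mode occurs exactly once. This has probability $(16+120+80+30+90)/1024=21/64$. At $h=0.9$, output diversity falls from $0.9998$ to $0.913$.

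Diversity near 1 is not essential. Confining features to a sub-sphere $\{z:\langle z,e\rangle=h\}$ gives the same problem in dimension $d-1$, with $D$ multiplied by $1-h^2$.

## 5 Safe diversity-aware selection

**Tilted selection.** Suppose previews are calibrated and let $s\in\{2,3\}$. Draw a *reference group* of $N$ candidates, indexed by $0$. Draw $s$ *working groups* of $N$ candidates that share $N-1$ members and each have one private member. The pool size is $2N-1+s$.

Let $\bar z_i$ and $\bar R_i$ be the expected feature and reward that $A_0$ would deliver from group $i$, given its previews and features. From the working groups alone, choose $\lambda\in\mathbb R^s$ with $\sum_i\lambda_i=0$ and $\sum_i|\lambda_i|=2$. For $s=2$ take $\lambda=(1,-1)$. For $s=3$ require also $\sum_i\lambda_i\bar R_i=0$, choosing $\lambda$ as a measurable function of $(\bar R_1,\bar R_2,\bar R_3)$.

Put $\Delta=\sum_{i=1}^s\lambda_i\bar z_i$. Choose working group $i$ with probability

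$$\frac1s\Big(1-\frac{\lambda_i}{2}\langle\bar z_0,\Delta\rangle\Big), \tag{2}$$

and keep its $k$ best previews. The rule leans away from what the reference group would have delivered.

**Theorem 2** (Tilted selection is safe)**.** *With calibrated previews, tilted selection satisfies, on every generator,*
$$D(A)-D(A_0)\ \ge\ \frac1{2s}\,\mathbb E\langle\mu_0,\Delta\rangle^2. \tag{3}$$
*With $2N+1$ candidates, the right side is at least $\operatorname{Var}\langle\mu_0,\bar z_0\rangle/(2N)$. With $2N+2$ candidates, the expected reward equals that of $A_0$. If previews are perfect and $d\ge2$, both versions gain strictly whenever $D(A_0)<1$.*

**Cost.** Only $k$ candidates are finished. With a midpoint checkpoint, $6\to2$ costs 4 full trajectories, $13\to2$ costs 7.5 and $14\to2$ costs 8.

## 6 Unknown preview errors: no pool is large enough

Tilted selection must predict which survivor will win. The next result shows that some such knowledge is necessary.

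**Theorem 3** (No guarantee without calibration)**.** *Let $k\ge2$, $d\ge2$, $\eta\in(0,1]$ and $M\ge N$. Suppose an $M\to k$ selector is safe on all generators with $\eta$-accurate previews. Then, on almost every pool, its survivors are distributed as the $k$ best previews in a uniformly random $N$-subset of the pool. It therefore has the same output law as $A_0$ on every generator.*

The condition $k\ge2$ cannot be removed. With one survivor the final reward does not affect the output, so Theorem 1 applies with $v$ as the reward. With two or more, the threshold jumps to infinity as soon as $\eta>0$. Appendix A.6 gives the proof.

## 7 Conclusion

In high dimension and with perfect previews, guaranteed diversification of best-of-$N$ begins at exactly $2N+1$ candidates. That pool remains safe under known preview noise. Under unknown noise and with at least two survivors, no pool allows a guaranteed improvement.

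The results concern exact safety, cosine distance and pools of fixed size. They do not contradict average gains on benchmarks, and we report no experiments. Two questions remain open. The first is how large a loss must accompany a given gain below the threshold. The second is whether preserving expected reward needs $2N+2$ candidates or only $2N+1$.

---

**Guide to the appendix.** A.1 passes to finitely supported generators. A.2 to A.4 prove the lower bound and Corollary 1. A.5 proves the positive results, and A.6 proves Theorem 3. Throughout, $m=M-N$ and $C=\binom MN$.

## A Proofs and theory

### A.1 Reduction to discrete generators

A *discrete generator* is a finitely supported law of $(v,z,R)$ under which candidates with different $(v,z)$ never tie in preview or in final reward.

**Lemma 1** (Discrete reduction)**.** *Let $A$ be safe with perfect, respectively $\eta$-accurate, previews. There is a symmetric rule $A^*$, defined on every pool, that agrees with $A$ on almost every pool and is safe on all discrete generators with the same kind of previews.*

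*Proof.* View $A$ as a map from pools to probability vectors on the $k$-subsets of positions. Let $A_\varepsilon$ be its average when each candidate's $(v,z)$ is redrawn uniformly from the $\varepsilon$-ball around it. Let $A^*$ be the pointwise limit of $A_{1/n}$ along a fixed free ultrafilter. By Lebesgue differentiation, $A^*=A$ almost everywhere.

Given a discrete generator $P$, redraw $(v,z)$ in the same way. If $R$ equalled $v$, set it to the new $v$, and otherwise leave it unchanged. For small $\varepsilon$ this gives a generator $P_\varepsilon$ in the class, and all comparisons between different atoms are unchanged. Hence
$$\mu_A(P_\varepsilon)=\mu_{A_\varepsilon}(P)+O(\varepsilon),\qquad \mu_0(P_\varepsilon)=\mu_0(P)+O(\varepsilon).$$
Pass to the limit in $\|\mu_A(P_\varepsilon)\|\le\|\mu_0(P_\varepsilon)\|$. □

In A.2 to A.4 and in A.6, we write $A$ for $A^*$.

### A.2 Safe corrections are multiples of the baseline mean

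In A.2 to A.4 previews are perfect, and distinct candidates always have distinct previews. Pools may contain repeats, and $x^j$ denotes $j$ copies of $x$. Let $z(X)$ be the feature of the best member of $X$.

For a pool $X$ of size $M$, let $f(X)$ be the expected feature that $A$ delivers. Let $f_0(X)$ be the average of $z(\cdot)$ over the $N$-subsets of $X$, and put $g=f-f_0$.

**Lemma 2** (Factorisation)**.** *Let $d\ge1$ and let $A$ be safe on discrete generators. For each finite set $\mathcal C$ of candidates, there is a symmetric function $\kappa$ from $m$-tuples in $\mathcal C$ to $d\times d$ matrices such that every pool $X$ from $\mathcal C$ satisfies*
$$C\,g(X)=\sum_{B\subseteq[M],\ |B|=m}\kappa(X_B)\,z(X_{B^c}). \tag{4}$$
*Equivalently, $\mu_A-\mu_0=K(p)\mu_0$ for all probability vectors $p$ on $\mathcal C$, where the entries of $K$ are homogeneous polynomials of degree $m$.*

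*Proof.* Enlarging $\mathcal C$ only strengthens the claim. For each basis vector $e_i$, add four candidates with consecutive previews above all existing ones and features $e_i,-e_i,e_i,-e_i$. List $\mathcal C$ as $x_1,\dots,x_n$ by increasing preview, with unnormalised masses $p_j$. Put
$$F_j=p_1+\dots+p_j,\qquad u_j=F_j^N,\qquad \delta_j=z_j-z_{j+1},\qquad z_{n+1}=0.$$
Regard $\mu_A$ and $\mu_0$ as homogeneous polynomials of degrees $M$ and $N$. Then $\mu_0=\sum_ju_j\delta_j$. Let $G=\mu_A-F_n^m\mu_0$.

Let $L=\{u:\sum_ju_j\delta_j=0\}$ and $U=L\cap\{0<u_1<\dots<u_n\}$. Because the features positively span $\mathbb R^d$, the set $U$ is a nonempty open subset of $L$. At $u\in U$ we have $\mu_0=0$, so safety gives $G=0$.

The linear forms that vanish on $L$ are $\sum_j\langle\xi,\delta_j\rangle u_j$ for $\xi\in\mathbb R^d$. If $\xi\ne0$, the added candidates give this form at least three nonzero coefficients. Hence the coordinates $u_j$, restricted to $L$, are nonzero and pairwise non-proportional.

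Group the monomials of $G$, written in the variables $F_j$, by their exponents modulo $N$:
$$G=\sum_{\alpha\in\{0,\dots,N-1\}^n}F^\alpha\,G_\alpha(u).$$
Fix $u\in U$. Choose $u'\in L$ with all $u_j'\neq0$ and all ratios $u_j/u'_j$ distinct. This is possible because each requirement excludes a proper subspace of $L$. For small real $t$,
$$\sum_\alpha\ \prod_j(u_j+tu'_j)^{\alpha_j/N}\;G_\alpha(u+tu')=0.$$
Continuing analytically around the branch point $-u_j/u'_j$ multiplies term $\alpha$ by $\zeta^{\alpha_j}$, where $\zeta=e^{2\pi i/N}$. So the sum remains zero when term $\alpha$ is multiplied by $\zeta^{\alpha\cdot\sigma}$, for any $\sigma\in\mathbb Z_N^n$. Fourier inversion at $t=0$ gives $G_\alpha(u)=0$ for every $\alpha$.

Thus each $G_\alpha$ vanishes on $U$, and hence on $L$. Its coordinates therefore lie in the ideal generated by the linear forms that define $L$, which are the coordinates of $\mu_0$. This gives $G=K\mu_0$, and we may replace $K$ by its homogeneous part of degree $m$. Write
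$$K(p)=\sum_{i_1,\dots,i_m} p_{i_1}\cdots p_{i_m}\,\kappa(x_{i_1},\dots,x_{i_m})$$
with $\kappa$ symmetric. Comparing coefficients gives (4). □

### A.3 Candidates that a safe selector cannot deliver

For a multiset $T$, let $E(T)$ be the set of $t\in T$ such that at least $k$ members of $T$, counted with multiplicity, have preview at most that of $t$. Consider a pool made of part of $T$ and of candidates above all of $T$. A member of $T$ can be delivered from it only if that member lies in $E(T)$, since it must beat the other survivors.

**Lemma 3** (Low candidates)**.** *Let $a$ and $b$ have features $w$ and $-w$, with $b$ above $a$ and $a$ above all of $T$. Suppose a linear functional $\varphi$ vanishes at $w$ and is positive on the features of $E(T)$. Let $T'\subseteq T$ be a sub-multiset with $|T'|<N$. On any pool consisting of $T'$ and copies of $a$ and $b$, the selector delivers $a$ or $b$.*

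*Proof.* Give the distinct members of $T$ small masses $p=(p_t)$ with total $|p|$. With $\gamma=2^{-1/N}$, give $a$ mass $\gamma-|p|$ and $b$ mass $1-\gamma$. These two candidates contribute
$$(\gamma^N-|p|^N)w-(1-\gamma^N)w=-|p|^Nw$$
to $\mu_0$. Hence $\mu_0$ is homogeneous of degree $N$ in $p$. By Lemma 2, $\mu_A=(I+K)\mu_0$ has no terms of degree below $N$.

Suppose the claim fails, and take $T'$ minimal under inclusion. Consider the coefficient of $\prod_{t\in T'}p_t$ in $\varphi(\mu_A)$. Only pools whose low part is contained in $T'$ contribute to it. If the low part is smaller than $T'$, minimality gives $\varphi(f)=0$. If it equals $T'$, the pool contributes a positive multiple of $\varphi(f)\ge0$, and at least one such contribution is positive. So the coefficient is positive, although its degree is below $N$. This is a contradiction. □

**Lemma 4** (Two candidates)**.** *Let $M=2N$, and let $x$ be below $x'$, with linearly independent features $z,z'$. Then $g=0$ on every pool made of copies of $x$ and $x'$.*

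*Proof.* Let $q(p)$ be the probability of delivering $x$ when $x$ and $x'$ have masses $p$ and $1-p$. Apply Lemma 3 with $T=x^N$, $a=x'$ and any higher candidate $b$ with feature $-z'$. It shows that $p^N$ divides $q(p)$.

On generators with features in $\{z,z'\}$, output diversity is a fixed positive multiple of the diversity obtained by relabelling the features as $\pm1$. So Lemma 2 applies with $d=1$ and gives
$$q(p)-p^N=K(p)\,(p^N-\tfrac12),\qquad \deg K\le N.$$
Then $p^N$ divides $K$, so $K=cp^N$ for a constant $c$. Since $q(1)=1$, we get $c=0$. Hence $q(p)=p^N$, and comparing coefficients proves the claim. □

### A.4 The lower bound

*Proof of Theorem 1(a).* We have $m\le N$ and $m\le d+k-1$. Fix a pool $X$ with distinct previews in which any $\min(d,M)$ features are linearly independent. Almost every pool has this property. We show that $g(X)=0$, which gives $\mu_A=\mu_0$ on every generator. If $d\ge M$, linear independence also identifies each candidate's delivery probability, and hence the output law.

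If $m=0$, include in $\mathcal C$ both $X$ and $d$ candidates with independent features. The matrix $\kappa$ is constant, and $g(x^N)=0$ for every $x$. So $\kappa=0$ and $g(X)=0$. Now assume $m\ge1$.

*Probes.* Let $T$ be any multiset of $m$ members of $X$, with best member $y=y_T$. The set $E(T)\cup\{y\}$ has at most $\max(m-k+1,1)\le d$ elements. Extend their features to a basis $\omega_1=z_y,\omega_2,\dots,\omega_d$. Call a unit vector $w$ a *probe* for $T$ if its $\omega_2$-coordinate is positive and its $\omega_3$-coordinate is negative. The probes form a nonempty open subset of the sphere, so they span $\mathbb R^d$. None is parallel to $z_y$.

For each probe, the opposite signs allow us to choose a functional $\varphi_0$ with
$$\varphi_0(w)=\varphi_0(z_y)=0,\qquad \varphi_0(\omega_i)>0\quad(i\ge2).$$
Add to it a small multiple of a functional that vanishes at $w$ and is positive at $z_y$. The result satisfies the hypothesis of Lemma 3, both for $T$ and for $y^m$.

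For each $T$, choose $d$ independent probes. For each chosen probe $w$, create candidates $a,b$ with features $w,-w$ and fresh previews above $X$, with $b$ above $a$. Apply Lemma 2 once to $X$ together with all these candidates, and fix the resulting $\kappa$.

*Step 1: small low parts.* Fix $T$, a chosen probe $w$ and $c\in\{a,b\}$. We claim that
$$\kappa\big(T',c^{\,m-|T'|}\big)\,w=0\qquad\text{for all }T'\subseteq T\text{ with }|T'|<N. \tag{5}$$
On the pool $(T',c^{M-|T'|})$, Lemma 3 gives $f=z_c$. Every $N$-subset contains a copy of $c$, so $f_0=z_c$ and $g=0$. In (4), every factor $z(\cdot)$ equals $z_c=\pm w$. By induction on $|T'|$, the terms in which $B$ omits part of $T'$ vanish. The remaining terms add up to a nonzero multiple of the left side of (5), which proves the claim.

If $m<N$, take $T'=T$. Then $\kappa(T)$ annihilates a basis, so $\kappa(T)=0$ for every $T$, and (4) gives $g(X)=0$. It remains to treat $m=N$.

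*Step 2: $\kappa(T)$ depends only on the best member of $T$.* Apply (4) to the pool $(T,c^N)$. By (5), every split that divides $T$ contributes zero, so
$$C\,g(T,c^N)=\kappa(T)z_c+\kappa(c^N)z_y.$$
The same formula holds with $y^N$ in place of $T$, and its left side is then zero by Lemma 4. Subtracting gives
$$C\,g(T,c^N)=Hz_c,\qquad H=\kappa(T)-\kappa(y^N).$$
Since $z_b=-z_a$, it follows that
$$g(T,a^N)+g(T,b^N)=0. \tag{6}$$

On each of these two pools, $f_0$ is a combination of $z_y$ and $w$, so $\varphi_0(f_0)=0$. Also $\varphi_0(f)\ge0$, with equality only if the selector delivers nothing but $y$ and $c$. By (6), equality holds on both pools. Therefore
$$g(T,a^N)=\alpha(z_y-w),\qquad g(T,b^N)=\alpha'(z_y+w)$$
for some scalars $\alpha,\alpha'$. As $z_y$ and $w$ are independent, (6) forces $\alpha=\alpha'=0$. So $Hw=0$ for a basis of probes, and $\kappa(T)=\kappa(y_T^N)$.

*Step 3: the remaining terms cancel.* For $x,x'\in X$, put $h(x,x')=\kappa(x^N)z_{x'}+\kappa(x'^N)z_x$. Let $X'$ be any pool made of members of $X$, and let $y_B$ be the best member of $X'_B$. Pairing each $B$ with its complement in (4) gives
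$$2C\,g(X')=\sum_Bh(y_B,y_{B^c}).$$
Taking $X'=x^{2N}$ gives $h(x,x)=0$. Taking $X'=(x^N,x'^N)$ then gives $h(x,x')=C\,g(X')$, which is zero by Lemma 4. So $h$ vanishes identically, and $g(X)=0$. □

*Proof of Corollary 1.* For $M=N$, the argument above shows that a safe selector has $f(X)=z(X)$ on almost every pool. A unit vector is not a convex combination of other unit vectors, so a safe selector almost always keeps the champion. The selector in the corollary is therefore unsafe, and some generator gives it lower diversity. On that generator it fails to deliver the champion with positive probability. Ties have probability zero, so its expected reward is lower too. □

### A.5 The safe selectors

*Proof of Theorem 2.* We have $|\lambda_i|\le1$, $\|\Delta\|\le2$ and $\|\bar z_0\|\le1$. So the numbers in (2) are nonnegative, and they sum to one.

Each group is marginally an independent sample of $N$ candidates, so $\mathbb E\bar z_i=\mu_0$. The reference group is independent of the working groups. Hence, with $\Sigma=\mathbb E\Delta\Delta^\top$ and $\epsilon=1/(2s)$,
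$$\mu_A=\mu_0-\epsilon\,\mathbb E\big[\Delta\langle\bar z_0,\Delta\rangle\big]=(I-\epsilon\Sigma)\mu_0.$$
Since $0\preceq\Sigma\preceq4I$, we have $0\preceq\epsilon\Sigma\preceq I$. Therefore
$$D(A)-D(A_0)=\mu_0^\top(2\epsilon\Sigma-\epsilon^2\Sigma^2)\mu_0\ge\epsilon\,\mu_0^\top\Sigma\mu_0,$$
which is (3).

The inequality of Efron & Stein (1981) says that a square-integrable symmetric function $Z$ of $N$ i.i.d. variables satisfies $\operatorname{Var}Z\le\frac N2\mathbb E(Z-Z')^2$, where $Z'$ resamples one variable. For $s=2$, applying it to $Z=\langle\mu_0,\bar z_1\rangle$ gives the variance bound.

The expected reward differs from that of $A_0$ by $-\epsilon\,\mathbb E[\langle\bar z_0,\Delta\rangle\sum_i\lambda_i\bar R_i]$. This is zero for $s=3$.

Finally, let previews be perfect, $d\ge2$ and $\mu_0\ne0$. With positive probability, each private candidate beats all shared ones. On this event, $\Delta$ is a nontrivial linear combination of the private features, with coefficients that depend only on rewards. Given the rewards, these features have a joint density. So $\langle\mu_0,\Delta\rangle\ne0$ almost surely on the event, and the right side of (3) is positive. □

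*Proof of Theorem 1(b).* Extra candidates can be ignored, and Theorem 2 covers $M=2N+1$. It remains to give a selector for $M=N+d+k$.

Set aside $d+k$ candidates and consider their best $d+1$. Any of these can be delivered, by keeping it together with the $k-1$ worst set-aside candidates. If the convex hull of their features contains $0$, deliver one of them at random, with probabilities that give mean feature zero. Otherwise run $A_0$ on the other $N$ candidates.

If the first case has probability $\pi$, then $\mu_A=(1-\pi)\mu_0$, so the selector is safe. The gain is strict when the feature is independent of $v$ and has a positive density with nonzero mean. □

### A.6 Unknown preview errors

*Proof of Theorem 3.* Fix a pool with distinct previews and distinct features, as almost every pool has. Extend it to $n\ge2M$ *ordinary* candidates with the same property, numbered by increasing preview.

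*A family of discrete generators.* Ordinary candidate $i$ has final reward $s_{ih}$ with probability $J_{ih}$, for $h=1,\dots,n$, and otherwise keeps its preview reward. The values $s_{ih}$ are distinct from each other and from all previews, and $s_{ih}<s_{i'h'}$ whenever $h<h'$. Choices of $J$ with entries in $\{0,1\}$ thus realise every final ranking of the ordinary candidates.

Above all these values, add *anchors* $a_0,b_0,\dots,a_d,b_d$ in increasing order of preview. The pair $a_l,b_l$ has features $w_l,-w_l$, where $w_l=e_l$ for $l\ge1$ and $w_0=(1,\dots,1)/\sqrt d$. With probability $\theta_l$, the final reward of $a_l$ moves just above that of $b_l$. Otherwise anchors keep their preview rewards. Let $p$ collect the masses of all candidates, and regard all probabilities as homogeneous polynomials in $p$.

If any anchor survives, the winner comes from the highest pair represented among the survivors. So for either selector,
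$$\mu=\Lambda(p,J)+\sum_{l=0}^d\psi_l(p,\theta_l)\,w_l, \tag{7}$$
where $\Lambda$ collects the survivor sets without anchors. All terms are polynomials. Superscripts $A$ and $0$ distinguish the two selectors, and $\dot\psi_l=\partial\psi_l/\partial\theta_l$. Because $k\ge2$, the baseline keeps both $a_l$ and $b_l$, and no higher anchor, with positive probability. Hence $\dot\psi^0_l>0$ when $p>0$ and $\theta_l<1$.

*The two selectors respond proportionally.* At $(\theta,J)=0$ the baseline is best-of-$N$. As in Lemma 2, $\mu_0$ then vanishes at some $p>0$. Its derivative in $p$ is onto there, because it is a surjective linear function of the local coordinates $F_j^N$. By the implicit function theorem, $\mu_0$ also has a zero with $p>0$ at some point where all $\theta_l$ and $J_{ih}$ are positive and all error probabilities are below $\eta$.

Near that point, the equation $\mu_0=0$ determines $\theta_1,\dots,\theta_d$ as smooth functions of $(p,\theta_0,J)$. Safety gives $\mu_A=0$ along this manifold. Differentiating (7) in $\theta_0$ gives, for both selectors and every $l\ge1$,
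$$\dot\psi_0/\sqrt d+\dot\psi_l\,\partial\theta_l/\partial\theta_0=0.$$
The baseline's equation shows that $\partial\theta_l/\partial\theta_0\neq0$. Thus $\dot\psi_l^A/\dot\psi_l^0=\dot\psi_0^A/\dot\psi_0^0$ for every $l$. Differentiating (7) in any entry of $J$ gives
$$\partial\Lambda+\sum_{l\ge1}\dot\psi_l\,(\partial\theta_l)\,e_l=0$$
for both selectors. Therefore $\dot\psi_0^0\,\partial\Lambda^A=\dot\psi_0^A\,\partial\Lambda^0$.

Fix $\theta_0$, and write $\beta(p)=\dot\psi_0^0$ and $\alpha(p)=\dot\psi_0^A$. The last identity is polynomial in $(p,J)$ and holds on an open set, so it holds everywhere. Consequently $\beta\Lambda^A-\alpha\Lambda^0$ does not depend on $J$, even when $J$ is a deterministic ranking.

*The survivor laws are proportional.* For a set $W$ of ordinary candidates, let $\nu(W)$ be the probability that the distinct survivors are exactly $W$. Take a final ranking in which $i$ and $j$ are adjacent and the set $U$ lies below them. Swapping $i$ and $j$ changes $\Lambda$ by
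$$\pm(z_i-z_j)\sum_{V\subseteq U}\nu(V\cup\{i,j\}).$$
Since $z_i\ne z_j$, induction on $|W|$ gives $\beta\nu^A(W)=\alpha\nu^0(W)$ whenever $|W|\ge2$. As $\beta$ is a nonzero polynomial, all $k$-sets $W,W'$ satisfy
$$\nu^A(W)\,\nu^0(W')=\nu^A(W')\,\nu^0(W). \tag{8}$$

Now set the anchors' masses to zero. If $i$ is the lowest member of the $k$-set $W$, then
$$\nu^0(W)=\frac{N!}{(N-k+1)!}\,\big(F_i^{N-k+1}-F_{i-1}^{N-k+1}\big)\prod_{j\in W\setminus\{i\}}p_j.$$
For $W=\{1,\dots,k\}$ this is a monomial in $p_1,\dots,p_k$. For $W=\{k+1,\dots,2k\}$ it is divisible by none of these variables. The two polynomials are therefore coprime. By (8), there is a homogeneous polynomial $\tau$ of degree $m$ with $\nu^A(W)=\tau\,\nu^0(W)$ for every $k$-set $W$.

*The factor is trivial on distinct candidates.* For an $m$-set $B$, let $m!\,\tau_B$ be the coefficient of $\prod_{i\in B}p_i$ in $\tau$. For any $M$-set $X$ of ordinary candidates, comparing coefficients of $\prod_{i\in X}p_i$ gives
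$$\Pr\{A\text{ keeps }W\mid X\}=\frac1C\sum_{B\subseteq X,\ |B|=m}\tau_B\,\mathbf 1\{W\text{ is the top }k\text{ of }X\setminus B\}. \tag{9}$$
Summing over $W$ shows that $\sum_{B\subseteq X}(\tau_B-1)=0$ for every $X$.

Gottlieb (1966) proved that, for $m\le M\le n-m$, the inclusion matrix between the $m$-subsets and $M$-subsets of an $n$-set has rank $\binom nm$ over $\mathbb Q$. Our $n\ge2M$ meets this condition, so every $\tau_B$ equals $1$. Equation (9) is then the survivor law of reward-only pruning on a uniformly random $N$-subset of $X$. Lemma 1 transfers this conclusion to the original selector on almost every pool. □
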